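# BICRITERION BOTTLENECK PATH PROBLEMS ON SURFACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The MAXMIN-MAXMIN path problem is studied in directed graphs with $m$ arcs, given with an embedding on an orientable surface of genus $g$. A deterministic algorithm finds the values of all efficient paths in $O(m(g+\log m)\log m)$ operations. Up to logarithmic factors, the problem is equivalent to solving $m/g$ unrestricted instances with $g$ arcs each ($2\le g\le m$). Under the combinatorial 4-clique hypothesis, no combinatorial algorithm improves polynomially on $mg$ for any $g=m^\alpha$, $0<\alpha\le1$.

The main tool is a compression theorem. The reachability relation among $k$ vertices of such a graph has a description of size $O(k+g)$, and is realised by a directed graph with $O((k+g)\log(k+g))$ arcs. The description can be compressed again, after arcs are added between these vertices, without returning to the original graph.

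## 1. INTRODUCTION

A route in a transportation or communication network is often judged by its weakest link, in two respects at once: load and clearance for a road, capacity and threshold reliability for a line. P. Hansen [9] called the resulting problem MAXMIN-MAXMIN and solved it in $O(m^2\log n)$ operations for $n$ vertices and $m$ arcs. He closed his paper by asking what planarity or bounded degrees would change. Later algorithms for bottleneck criteria, such as those of E.Q.V. Martins [13] and of O. Berman, D. Einav and G. Handler [2], still solve a single criterion problem for each threshold examined. Actual networks are seldom planar, so the useful form of the question is how the complexity grows with the departure from planarity. It is answered here with the genus as the measure.

The problem can be solved with $O(m)$ updates and queries in a dynamic reachability structure. For planar graphs such structures are due to S. Subramanian [16] and to K. Diks and P. Sankowski [3]; the latter yields $m^{3/2}$ operations up to logarithmic factors. A. Karczmarz and M. Włodarczyk [12] have made further progress on dynamic planar reachability. For graphs excluding $K_h$ as a minor, a bound of $2^{\mathrm{poly}(h)}n^{2/3}\log^{23}n$ per operation is given in [19]. No priority is claimed here for the planar case taken alone. The object is the exact dependence on the genus, over its whole range.

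This dependence comes from a structural fact: for reachability, a handle is worth no more than one arc, up to a logarithmic factor. The separators of M. Thorup [17] represent reachability among $k$ vertices of a planar graph with $O(k\log k)$ arcs. Cutting a surface open along $O(g)$ paths, as in [5], and treating each path in the same way gives $O(k(g+\log k))$ arcs. This is no better than storing the whole relation once $g$ reaches $k$. The product $kg$ is replaced below by the sum $k+g$.

Small representations of this kind do not keep the embedding, which is needed to compress a second time. Minors do keep it, but may need $\Omega(k^2)$ vertices even in the plane, as shown by G. Goranci, M. Henzinger and P. Peng [8]. We therefore keep a large embedded graph and describe it by few rectangular grids.

Several ideas are borrowed. Leftmost paths describe planar reachability in the work of T. Kameda [11]. Parallel curves are described by their number in J. Erickson and A. Nayyeri [7], and meshes are cut into few grids in [6]. Recursion with compression to the undecided arcs goes back to D. Eppstein [4]. The clique reduction adapts one of C. Jin and Y. Xu [10].

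Definitions are given in section 2 and lower bounds in section 3. The grid descriptions, called diagrams, are introduced in section 4, and the compression theorem is proved in section 5. It is applied to the MAXMIN-MAXMIN problem and to offline dynamic reachability in section 6. Section 7 concludes.

## 2. PATH PROBLEMS ON SURFACES

Let $G$ be a directed graph with $m$ arcs and no isolated vertex, parallel arcs being allowed. Each arc $e$ has a *length* $d(e)$ and a *cost* $c(e)$. Let $s\ne t$ be two vertices. The *value* of a path from $s$ to $t$ is the pair $(\min d(e),\min c(e))$, the minima being taken over its arcs. A value is an *efficient pair* if no other value is at least as large in both coordinates.

Solving MAXMIN-MAXMIN will mean listing the efficient pairs. A path with a given efficient pair is then found by one search in $O(m)$ operations; writing out all such paths may take $\Omega(m^2)$ operations even in the plane. The MINMAX-MAXMIN and MINMAX-MINMAX problems of [9] reduce to this one by changes of sign. An operation is a comparison of weights or an elementary step on integers of logarithmic length.

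A *map* is a directed graph with a cyclic order of the arc ends at each vertex. It determines an embedding of each component on an orientable surface, see [14]. Two consecutive ends form a *corner*. A corner is *diverging* if both its arcs leave the vertex, *converging* if both enter it, and *mixed* otherwise. Left and right refer to the direction of the arcs.

The *genus* $\gamma$ of a map is the sum of the genera of its components. Isolated vertices being ignored,

$$\#\text{vertices}-\#\text{arcs}+\#\text{faces}=2\,\#\text{components}-2\gamma. \tag{1}$$

Deleting arcs, contracting arcs other than loops, or replacing a map by one drawn in a thin neighbourhood of it does not increase the genus. An *instance of genus $g$* is an instance given as a map of genus at most $g$.

A *terminal* is a designated vertex of degree at most one. A *joining* of a set $T$ of terminals is a set $F$ of new arcs with pairwise distinct ends in $T$. Adding it to a map $D$ gives a well-defined map $D+F$. Let us say that $D'$ *emulates* $D$ on $T$ if

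- the two maps have the same reachability relation on $T$, and
- $\gamma(D'+F)\le\gamma(D+F)$ for every joining $F$ of $T$.

Emulation is transitive and passes to subsets of $T$. Moreover, if $D'$ emulates $D$ on $T$, then $D'+F$ emulates $D+F$ on the terminals not touched by $F$.

## 3. COMPLEXITY OF THE MAXMIN-MAXMIN PROBLEM

Bounded degrees alone do not help. Replace each vertex by a circuit through its arc ends, with weights larger than all others. All degrees become at most three, and the genus and the efficient pairs are unchanged. The genus, on the other hand, bounds the size of the unrestricted instances that can be simulated.

**Theorem 1.** *Let $g\ge2$. Any $B$ instances with at most $g$ arcs each reduce, in $O(Bg\log g)$ operations, to one instance with $O(Bg\log g)$ arcs and genus $O(g\log g)$.*

*Proof.* Replace the weights by their ranks in $\{1,\dots,g\}$. Let $w=g+1$, and let $h$ be the least power of two with $h\ge2g+2$. A Beneš network with $h$ inputs and $h$ outputs has $O(h\log h)$ arcs. It realises any one-to-one assignment of inputs to outputs by vertex-disjoint paths, which are found in $O(h\log h)$ operations [1], [18].

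Form a host graph from this network and a row of *slots* $u_1,\dots,u_h$. Join consecutive slots in both directions, $u_i$ to the $i$-th input, and the $i$-th output to $u_i$.

For the instance numbered $\ell\in\{0,\dots,B-1\}$, divide the row into intervals, one per vertex. The first interval stands for $s$ and the last for $t$, and every arc end receives its own slot in the interval of its vertex. Route each arc through the network from the slot of its tail to that of its head. Take private copies of these routes and of the row arcs inside the intervals. Give the first arc of each route the weights of the arc it represents, and all other copies the weights $(w,w)$. Finally add $(\ell w,(B-\ell)w)$ to the weights of all these copies.

Draw copies of the same host arc side by side. The union over $\ell$ then has genus at most the number of host arcs.

Suppose the least and greatest instances used by a path from $u_1$ to $u_h$ are $\ell$ and $\ell'$. Its value lies in $(\ell w,(\ell+1)w]\times((B-\ell')w,(B-\ell'+1)w]$. Thus the paths confined to instance $\ell$ are recognised by their values, and only paths of that same instance can dominate them. The efficient pairs of every instance can therefore be read from those of the union. ∎

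The *combinatorial 4-clique hypothesis* states that no combinatorial algorithm detects a clique of size four in a graph with $\nu$ vertices in $O(\nu^{4-\delta})$ operations, for any $\delta>0$, see [10]. As usual, "combinatorial" is an informal term which excludes fast matrix multiplication.

**Theorem 2.** *Fix $0<\alpha\le1$ and $\delta>0$. Under the combinatorial 4-clique hypothesis, no combinatorial algorithm solves the instances with $m$ arcs and genus $g=m^\alpha$ in $O((mg)^{1-\delta})$ operations.*

*Proof.* Divide the $\nu$ vertices into groups of size $z$. For each ordered quadruple of groups we test for a clique $x_1,x_2,x_3,x_4$ with $x_i$ in the $i$-th group.

Number the pairs $(x_4,x_1)$ lexicographically from $1$ to $z^2$ and call them instants. An arc *available* on the interval $[y,y']$ receives the weights $(y',z^2+1-y)$. The coordinates of the value of a path sum to at least $z^2+1$ exactly when its arcs are all available at some common instant.

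Take two copies $x',x''$ of each vertex in each of the first three groups, and the following arcs.

- For adjacent vertices, the arcs $(x_1',x_2')$, $(x_2'',x_3')$ and $(x_3'',x_1'')$, always available.
- For $i=2,3$ and each $x_4$ adjacent to $x_i$, an arc $(x_i',x_i'')$ available at the instants $(x_4,\cdot)$.
- For adjacent $x_4$ and $x_1$, arcs $(s,x_1')$ and $(x_1'',t)$ available at the instant $(x_4,x_1)$ only.

There are $O(z^2)$ arcs, and a clique exists if and only if some efficient pair has sum at least $z^2+1$.

Combine the $O((\nu/z)^4)$ instances by theorem 1. Up to logarithmic factors the result has $\nu^4/z^2$ arcs and genus $z^2$. Take $z=\lceil\nu^{2\alpha/(1+\alpha)}\rceil$, and add pendant arcs until the genus is at most $m^\alpha$. Then $m^{1+\alpha}=\nu^{4+o(1)}$, and the theorem follows. ∎

## 4. DIAGRAMS

A *diagram* $\Pi$ is a circuit-free map whose vertices are *nodes* or *blocks*. Its arcs, called *cables*, have a colour, red or blue, and a positive integer *width*. Cables incident with a node have width one, and terminals are nodes.

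At a block the incoming cables are consecutive; draw them below and the outgoing ones above. From left to right, the incoming cables are red ones of total width $a\ge1$ followed by blue ones of total width $b\ge1$. The outgoing cables are blue ones of total width $b$ followed by red ones of total width $a$. The *size* of $\Pi$ is its number of vertices and cables.

The *expansion* $\Pi^*$ is obtained by replacing each cable by as many parallel *wires* as its width, and each block by a grid in which each of $a$ red lines crosses each of $b$ blue lines from left to right. The *crossings* are vertices, so a path may turn at them. Number the red lines from right to left and the blue lines from left to right. Within the block, crossing $(i,j)$ then reaches $(i',j')$ exactly when $i\le i'$ and $j\le j'$.

Reachability in a diagram always means reachability in its expansion. The genus is the same for both, also after a joining is added.

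A *strand* is a path from a node to a node which goes straight through crossings. It uses each cable at most once, so no width exceeds the size of the diagram.

Lists of wires are kept in balanced trees. The following take logarithmic time: cutting, concatenating, locating an item, finding the $i$-th item of a colour, and adding a constant to the counters of an interval.

**Lemma 1.** *Suppose a map is generated by $K$ steps on lists of coloured wires, no wire being left unfinished. A step cuts a list, concatenates two lists, or exchanges a run of red wires with the blue run immediately on its right so that they all cross. It may also create a node at which wires end and begin; this counts for one step more than the degree. Then a diagram of size $O(K)$ having this map as expansion is obtained in $O(K\log K)$ operations.*

*Proof.* Call *bunch* a maximal run of wires of one colour which left the same vertex side by side and have not been separated since. Mark the first wire of each bunch with its place of origin. A cut splits at most one bunch. An exchange needs $O(1)$ cuts, is recorded as a block, and creates two bunches. A node needs $O(1)$ cuts per incoming wire and creates one bunch per outgoing wire. A bunch is recorded as a cable when it enters a block or a node. There are $O(K)$ bunches in all. ∎

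Suppose each node $u$ has an integer *rank* $r(u)$. For a vertex $x$ of $\Pi^*$, let $\mathrm{lo}(x)$ be the greatest rank of a node reaching $x$, and $\mathrm{hi}(x)$ the least rank of a node reached from $x$.

**Lemma 2.** *Let $\Pi$ be a diagram of size $K$.*

*(i) A directed graph $H(\Pi)$ of size $O(K\log K)$, containing the nodes and having the same reachability among them, is built in $O(K\log K)$ operations.*

*(ii) After $O(K\log K)$ operations, $\mathrm{lo}$ and $\mathrm{hi}$ of any crossing are found in $O(\log K)$ operations. So is the first line of either colour whose wire enters a given block with $\mathrm{lo}$ at least a given threshold.*

*Proof.* Propagate values through $\Pi$ in topological order, combining them by an associative, commutative and idempotent operation $\vee$. The value at crossing $(i,j)$ is the join of the first $i$ red and the first $j$ blue incoming values. Hence a block transforms the list of each colour by a *scan*: each entry is joined with all preceding entries and with a value $X$, the total of the other list.

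Store at each tree vertex the total of its subtree and possibly a pending scan. Applying a scan with $X$ joins $X$ to the total. Two pending scans combine into one with $X\vee X'$. A pending scan is pushed down by giving $X$ to the first child, and $X$ joined with the total of the first child to the second. So each cut, concatenation or scan costs $O(\log K)$ joins, and there are $O(K)$ of them.

For (i), let each join create a vertex with an arc from each of its two arguments. A node receives arcs from its incoming values and is itself the value of its outgoing wires.

For (ii), take $\vee=\max$ and keep all versions of the trees by path copying. A query is a descent in a tree. Treat $\mathrm{hi}$ by the reverse pass. ∎

The next algorithm shows that the number of blocks needed depends only on the nodes and the genus. It also arranges the blocks to suit any ranks which do not decrease along paths.

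Call a face of $\Pi^*$ a *square* if it is bounded by two paths of two arcs from a *bottom* to a *top*, the left one blue then red and the right one red then blue.

The algorithm grows a set $Z$ of vertices of $\Pi^*$ which is closed under predecessors. The arcs leaving $Z$ form the *front*. If a square has its bottom in $Z$ and its top outside, each of its two paths contains exactly one front arc, and these two arcs are *linked*. An arc has at most one link on each side, so the front falls into open or cyclic *chains*. These chains are the lists of lemma 1.

**ALGORITHM 1 : REBLOCKING.**

a) *Anchors.* Call anchors the nodes and the crossings lying on a face which is not a square. Cut the strands at the anchors into *segments*. Give each segment a counter equal to its number of interior crossings. Sort the anchors by $\mathrm{hi}$, breaking ties by a topological order of $\Pi^*$. Set $Z=\emptyset$.

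b) *Sweep.* Take the anchors $p$ in order. Advance by c) each segment entering $p$ whose counter is positive. Then add $p$ to $Z$, create it as a node, and update the links at its corners.

c) *Advance of a red segment $\rho$ by its counter $\lambda$* (blue segments are symmetric).

- If the chain of $\rho$ is open, or contains at least $\lambda$ blue arcs, consider its part from $\rho$ to the $\lambda$-th blue arc on the right. Write this part as runs $R_1B_1\cdots R_qB_q$. For $i=1,\dots,q$ exchange $R_1\cdots R_i$ with $B_i$.
- If the chain is cyclic with $b<\lambda$ blue arcs, first advance by $b$ as above. Then make $\lfloor\lambda/b\rfloor-1$ *full turns*, each exchanging all red arcs with all blue arcs. Then advance by the remainder. Record at most two of the full turns.

In both cases decrease the counters by the numbers of crossings passed, recorded or not.

d) *Output.* Apply lemma 1, and turn the anchors which are crossings back into blocks with $a=b=1$.

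**Lemma 3.** *Let $\Pi$ have size $K$ and genus $\gamma$, with ranks not decreasing along paths. Let $N$ be the number of nodes plus the sum of their degrees. In $O(K\log K)$ operations, algorithm 1 yields a diagram of size $O(N+\gamma)$ with the same nodes and the same reachability among them. This diagram emulates $\Pi$ on its terminals, and $\mathrm{hi}$ is constant on each of its blocks.*

*Proof.* *Number of anchors.* Let $|f|$ be the length of a face $f$ of $\Pi^*$. Crossings have degree four, so (1) gives $\sum_f(|f|-4)\le4N+8\gamma$.

Around a face touching no node, the arcs follow the periodic pattern blue forward, red forward, blue backward, red backward. Such a face is therefore a square or has length at least eight. At most $N$ faces touch a node. Using $|f|\le2(|f|-4)+8$ for these and $|f|\le2(|f|-4)$ for the other non-squares, the non-square faces have total length at most $16(N+\gamma)$. So there are $O(N+\gamma)$ anchors and segments.

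*Step a).* Cells inside a grid are squares, and so are the strips between consecutive wires of a cable. Every other face corresponds to a face of $\Pi$, and has at most two crossings for each corner at a block. These faces are traced in $O(K)$ operations.

One pass through $\Pi$, with lists holding for each wire its strand and the number of crossings passed, locates the anchors on their strands. Lemma 2 gives $\mathrm{hi}$. A topological order of $\Pi^*$ is given by one of $\Pi$, refined by $i+j$. As $\mathrm{hi}$ does not decrease along arcs, the anchors are sorted topologically.

*Step c).* When $p$ is treated, all other anchors reaching $p$ are in $Z$. Consider a red front arc whose head $x$ reaches $p$ and is not an anchor. The face on its right is the square with top $x$. So the arc is linked either to the blue arc entering $x$, or to a red arc whose head is a predecessor of $x$ outside $Z$. That head again reaches $p$ and is not an anchor.

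There being no circuit, repetition leads to a blue arc. The crossings met on the way can be added to $Z$ in reverse order. Each is surrounded by four squares, so adding it just exchanges two neighbours in the chain. Thus $\rho$ passes one crossing when the nearest blue arc on its right moves to its left.

Step c) is the $\lambda$-fold repetition of this move. In the cyclic case, an advance by $b$ leaves one red run beginning with $\rho$ and one blue run, so each further advance by $b$ is a full turn. All crossings added reach $p$.

*Omitted turns.* After two full turns every entering wire reaches every leaving wire, so further turns do not affect reachability among anchors. Omitting a turn lying between two others removes one block, two cables and one face. By (1) it leaves the genus unchanged, with or without a joining. Apart from these omissions the map generated is $\Pi^*$ itself.

*Size.* Let $\Phi$ count the links having a red arc on the left and a blue arc on the right. A series of $q$ exchanges in the first case of c) lowers $\Phi$ by at least $q-2$. The cyclic case adds $O(1)$ exchanges and changes $\Phi$ by $O(1)$ more. An anchor changes a number of links proportional to its degree. Hence there are $O(N+\gamma)$ steps, and lemma 1 applies.

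*Ranks.* A crossing recorded while $p$ is treated reaches $p$ and no earlier anchor. Its value of $\mathrm{hi}$ is therefore $\mathrm{hi}(p)$. ∎

## 5. A COMPRESSION ALGORITHM

A *trimmed diagram* is defined like a diagram, with two relaxations. Cables at nodes other than terminals may be wide. Some cables of a block may be missing; the grid is then kept whole and the corresponding *ports* are unused.

**Lemma 4.** *Let $\Pi$ be a diagram of size $K$, $F$ a joining, and $T$ a set of terminals not touched by $F$. In $O(K\log K)$ operations one obtains a trimmed diagram $\Lambda$ of size $O(K)$ which emulates $\Pi+F$ on $T$, and whose expansion has no source or sink outside $T$.*

*Proof.* Compute the strong components of $H(\Pi)+F$. Number those containing nodes in a topological order, in three groups:

1. those which reach $T$ but are not reached from it;
2. those which reach $T$ and are reached from it, numbered $r_0,\dots,r_1$;
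3. those which do not reach $T$.

Use these numbers as ranks, and replace $\Pi$ by the output of algorithm 1. Call a vertex of $\Pi^*+F$ *live* if it reaches $T$ and is reached from $T$. A crossing $x$ is live exactly when $\mathrm{hi}(x)\le r_1$ and $\mathrm{lo}(x)\ge r_0$. It lies in the strong component numbered $i$ exactly when $\mathrm{lo}(x)=\mathrm{hi}(x)=i$.

On a block $\mathrm{hi}$ is constant, while $\mathrm{lo}(i,j)$ is the maximum of a non-decreasing function of $i$ and one of $j$. By lemma 2, find where these two functions reach $r_0$ and where they reach $\mathrm{hi}$. Cut the block at these places into at most nine blocks, dividing cables into parallel ones as needed. Each block is now wholly live or wholly not, and lies wholly inside or wholly outside each numbered component.

Delete the nodes and blocks which are not live, with their incident arcs. Contract the nodes and blocks of each remaining numbered component to one node, and delete the loops. The surviving arcs of $F$ become cables of width one. This preserves reachability on $T$ and does not increase the genus for any joining of $T$. Every vertex of the expansion is live, so all sources and sinks are in $T$.

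It remains to exclude a circuit of cables. The value $\mathrm{hi}$ does not decrease along a cable, and it increases along the surviving arcs of $F$. A circuit would thus have a constant value $i$. A cable from the node of rank $i$ into a block with $\mathrm{hi}=i$ would give a crossing with $\mathrm{lo}=i$, and that block would have been contracted. So the circuit consists of blocks only, which is impossible in $\Pi$. ∎

Let now $E$ be a circuit-free map of genus $\gamma$ whose sources and sinks are its $k$ terminals. Isolated terminals are set aside.

The diverging and converging corners divide the boundary of each face into directed paths, its *sides*. A face is *plain* if it has two sides and touches no terminal. A vertex is *plain* if it has exactly two mixed corners. All other faces and vertices, terminals included, are *special*.

Subdivide one arc on each side of each special face by a new vertex. Call *stations* these new vertices and the special vertices.

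An arc is *out-leftmost* if the corner on its left at its tail is mixed, or if its tail is a terminal. *In-leftmost* is defined likewise at the head. A plain vertex has exactly one arc of each kind, and these two form a corner.

A *blue walk* is a path of out-leftmost arcs from a station to a station, with no station in between. A *red walk* is such a path of in-leftmost arcs. One blue walk starts along each out-leftmost arc leaving a station, and one red walk ends along each in-leftmost arc entering a station.

**Lemma 5.** *There are $O(k+\gamma)$ stations and walks. Suppose a station $u$ reaches another station $v$, and no path between them has a station in its interior. Then some path from $u$ to $v$ consists of an initial part of a blue walk from $u$ followed by a final part of a red walk to $v$. One of the two parts may be empty.*

*Proof.* Let $\mu_x$ be the number of mixed corners at a vertex $x$, and $\sigma_f$ the number of sides of a face $f$. Together they count each corner once, so (1) gives

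$$\sum_{x\text{ not a terminal}}(\mu_x-2)+\sum_f(\sigma_f-2)\le2k+4\gamma .$$

All terms are even and non-negative, and at most $k$ faces touch a terminal. So the mixed corners of special vertices and the sides of special faces number $O(k+\gamma)$. This proves the first assertion.

Take a path $P$ from $u$ to $v$. As long as it contains a whole side of a plain face lying on its left, replace that side by the other one. As $E$ is circuit-free, $P$ remains a path.

The process stops. Otherwise some path would recur, and a non-zero sum of boundaries of plain faces would vanish. The two faces along each arc would then have the same multiplicity in this sum, so all faces of the component would occur in it. But the component contains a terminal, hence a special face.

The final path $e_1,\dots,e_l$ contains no whole side of any face on its left, since sides of special faces have interior stations.

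Suppose that $i\le j$, that $e_i$ is not out-leftmost, and that $e_j$ is not in-leftmost. Choose $j-i$ least. Then for $i\le h<j$, the arc $e_h$ is in-leftmost and $e_{h+1}$ is out-leftmost, so they form a corner on the left of $P$. The corner on the left at the tail of $e_i$ is diverging, and that at the head of $e_j$ is converging. Hence $e_i,\dots,e_j$ is a side, a contradiction.

Therefore all arcs from the first one which is not out-leftmost onwards are in-leftmost. ∎

**Lemma 6.** *Let $\Lambda$ be a trimmed diagram of size $K$ and genus $\gamma$, as produced by lemma 4, with $k$ terminals. In $O(K\log K)$ operations one obtains a diagram of size $O(K)$ which emulates it on the terminals, and whose nodes have number and total degree $O(k+\gamma)$.*

*Proof.* *The new map.* Apply the preceding construction to $E=\Lambda^*$. Draw the walks as curves in a thin neighbourhood of $E$, the blue curves to the left of the red ones along each arc.

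Two blue walks which meet at a vertex other than a station stay together until they end. They can thus be drawn disjoint, in the order in which they came together. The same holds for red walks, followed backwards.

At a vertex other than a station, all blue curves leave to the left of all red ones. Let a red and a blue curve cross there, once, if the red one enters on the left, and not otherwise. Every crossing then has the red curve passing from left to right. Let $E'$ be the map formed by the curves, with the stations as nodes.

*Reachability.* A path of $E'$ projects to a path of $E$. For the converse, let a station $u$ reach a station $v$ in $E$, and use induction on their distance in a topological order. If some path between them passes through a station, divide it there.

Otherwise apply lemma 5. If one of the two parts is empty, a single curve goes from $u$ to $v$. If not, a blue walk from $u$ and a red walk to $v$ share a vertex which is not a station. Follow them backwards as long as they coincide. There are two cases.

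- They arrive together at a station. This station is $u$, and the red curve goes from $u$ to $v$.
- They enter some vertex by different arcs. The red one uses the in-leftmost arc, so the curves cross there.

In both cases $u$ reaches $v$ in $E'$.

Several curves may meet at a terminal. Make it an ordinary node and attach a new terminal to it by a pendant arc of the appropriate direction, in the corner outside the curves. Then $E'$ emulates $E$, and by lemma 5 its nodes satisfy the stated bound. It remains to construct it without expanding $\Lambda$.

*Stations.* All crossings of $E$ are plain, as are the cells of grids and the strips inside cables. The remaining faces correspond to those of $\Lambda$.

The border of a grid consists of two paths from $(1,1)$ to $(a,b)$. The first of these crossings has an incoming wire and the second an outgoing wire, since neither is a source or a sink. So between two consecutive wires a face follows a part of one border path. The sides can therefore be traced in $O(K)$ operations.

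A side lying wholly on a border path would begin at an outgoing wire and end at a later incoming wire. But on each border path the incoming ports precede the outgoing ones. Hence every side contains a wire. Place the new stations on wires, separating these from their cables. All stations are now nodes, and the size is still $O(K)$.

*Loads.* Compute in topological order, for each cable, the list of the numbers of blue walks on its wires. Store a run of zeros as one item, and keep sums at the tree vertices.

At a node, only out-leftmost wires are loaded. They receive one walk each at a station, and the sum of all incoming walks otherwise.

At a block, the walks entering on red lines all turn onto blue line 1. The walks on blue line $j$ leave by its port if it is used. If not, they follow red line $a$ to the next used blue port. If there is none, they leave by the red port at $(a,b)$.

Each vertex of $\Lambda$ thus requires a number of list operations proportional to its degree. Moreover, a red cable carries blue walks on at most one wire. Symmetrically, a reverse pass gives the red loads, and a blue cable carries red walks on at most one wire.

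The colours of the curves along a cable, read from left to right, consequently form at most three runs. Their lengths are prefix sums of the loads, which are available if all versions of the trees are kept.

*Blocks.* Consider a vertex of $\Lambda$ of degree $\Delta$ which is not a station. In a disc around it, or around its grid, all curves can be drawn upwards. Curves of one colour are disjoint, and red crosses blue only from left to right. So a red curve having $x$ blue curves on its left on entry and $y$ on exit crosses precisely the blue curves $x+1,\dots,y$, in this order.

The entering and leaving sequences of colours have $O(\Delta)$ runs. Hence the red curves fall into $O(\Delta)$ consecutive groups with the same $x$ and $y$. Moving these groups one after the other, from right to left, generates the crossings in the disc with $O(\Delta)$ exchanges.

Altogether $E'$ is generated by $O(K)$ steps, and lemma 1 applies. ∎

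**ALGORITHM 2 : COMPRESSION.**

a) *Trimming.* Given $\Pi$, $F$ and $T$, compute $\Lambda$ by lemma 4.

b) *Thinning.* Replace $\Lambda$ by the diagram of lemma 6.

c) *Reblocking.* Apply algorithm 1 with all ranks equal.

**Theorem 3.** *Let $\Pi$ be a diagram of size $K$, $F$ a joining with $\gamma(\Pi+F)\le g$, and $T$ a set of $k$ terminals not touched by $F$. In $O(K\log K)$ operations, algorithm 2 yields a diagram of size $O(k+g)$ which emulates $\Pi+F$ on $T$.*

*Proof.* Each step is an emulation, so the genus stays at most $g$. The intermediate sizes are $O(K)$. After step b) we have $N=O(k+g)$, and lemma 3 gives the final size. ∎

The constant in $O(k+g)$ is absolute. It does not grow when the algorithm is applied to its own output.

To start from an arbitrary map $G$, replace each arc $e=(u,v)$ by two arcs $(u,e^-)$ and $(e^+,v)$, where $e^-$ and $e^+$ are new terminals. Attach further pendant terminals as needed. The result $G_0$ is circuit-free, hence a diagram without blocks. For a set $A$ of arcs of $G$, put $F(A)=\{(e^-,e^+):e\in A\}$. Then $G_0+F(A)$ has the genus, and the reachability among original vertices, of the submap formed by $A$.

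**Theorem 4.** *Let $k\ge2$ vertices be chosen in a map with $m$ arcs, no isolated vertex and genus at most $g$. Their reachability relation is described by $O((k+g)\log(k+g))$ bits, and is realised by a directed graph with $O((k+g)\log(k+g))$ arcs. Both are found in $O(m\log m)$ operations. For fixed $\varepsilon>0$ and $g\le k^{2-\varepsilon}$, the number of bits is optimal up to a constant factor.*

*Proof.* Attach an entering and a leaving terminal to each chosen vertex. Apply theorem 3 to $G_0$ and the joining of all arcs, then apply lemma 2(i). The widths in the diagram are $O(k+g)$, which gives the number of bits.

For the lower bound, divide the $k$ vertices into two halves. The sets of $g$ arcs from the first half to the second have genus at most $g$, and give $2^{\Omega(g\log k)}$ different relations. The matchings between the halves are planar and give $2^{\Omega(k\log k)}$ relations. ∎

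## 6. AN ALGORITHM FOR THE MAXMIN-MAXMIN PROBLEM

Let $p(e)$ and $q(e)$ be the positions of arc $e$ when the arcs are sorted by increasing length and by increasing cost, ties being broken arbitrarily. Let $G(i,j)$ consist of the arcs with $p(e)\ge i$ and $q(e)\ge j$. Let $f(i)$ be the greatest $j\ge1$ such that $s$ reaches $t$ in $G(i,j)$, or $0$ if there is none. The function $f$ is non-increasing.

For intervals $I=[i_1,i_2]$ and $J=[j_1,j_2]$, call an arc

- *discarded* if $p(e)<i_1$ or $q(e)<j_1$;
- *fixed* if $p(e)>i_2$ and $q(e)>j_2$;
- *open* otherwise.

An open arc has $p(e)\in I$ or $q(e)\in J$, so there are at most $|I|+|J|$ of them.

**ALGORITHM 3 : MAXMIN-MAXMIN.**

a) *Initialisation.* Sort the arcs. Build $G_0$, with a terminal $s'$ leading to $s$ and a terminal $t'$ reached from $t$. Call b) with $I=[1,m]$, $J=[0,m]$ and $\Pi=G_0$. When it returns, go to d).

b) *Middle threshold.* Let $i$ be the middle of $I$. Build $H(\Pi)$. Add to it the arcs $(e^-,e^+)$ of the open arcs with $p(e)\ge i$, in order of decreasing $q(e)$, while continuing a single search from $s'$. Set $f(i)$ to the greatest $j\in J\setminus\{0\}$ for which $t'$ is reached using those with $q(e)\ge j$. If there is none, set $f(i)=0$.

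c) *Recursion.* Consider the pairs $([i_1,i-1],[f(i),j_2])$ and $([i+1,i_2],[j_1,f(i)])$. For each whose first interval is not empty, apply algorithm 2 to $\Pi$. Take as $F$ the joining of the newly fixed arcs, and as $T$ the terminals $s'$, $t'$ and those of the arcs still open. Call b) with this pair and the resulting diagram.

d) *Output.* For each $i$ with $f(i)\ge1$, form the pair of the $i$-th smallest length and the $f(i)$-th smallest cost. Print the distinct undominated pairs.

**Theorem 5.** *Algorithm 3 lists the efficient pairs of an instance with $m$ arcs and genus $g$ in $O(m(g+\log m)\log m)$ operations.*

*Proof.* Every call satisfies two conditions. First, $f(I)\subseteq J$. Second, if $A$ is the set of fixed arcs, $\Pi$ emulates $G_0+F(A)$ on $s'$, $t'$ and the terminals of the open arcs.

Both hold at the start. For $i\in I$ and $j\in J\setminus\{0\}$, the graph $G(i,j)$ consists of the fixed arcs and of the open arcs meeting the two thresholds. So step b) is correct.

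The first condition passes to the recursive calls because $f$ is monotone. When the intervals shrink, fixed arcs stay fixed and discarded arcs stay discarded. The second condition therefore follows from theorem 3, the genus being at most $g$ throughout.

Every value of a path is at most some pair formed in d), and every such pair is at most the value of some path. So the two sets have the same maximal elements.

By theorem 3 the diagram of a call has size $O(|I|+|J|+g)$, so the call costs $O((|I|+|J|+g)\log m)$ operations. There are $m$ calls, on $O(\log m)$ levels. On each level the intervals $I$ are disjoint and consecutive intervals $J$ share at most one point. Hence the sum of $|I|+|J|$ over a level is $O(m)$, and the bound follows. ∎

Non-orientable surfaces need no separate algorithm. Pass to the orientable double cover. Then add a new source joined to the two copies of $s$, and a new sink joined from the two copies of $t$, by arcs of largest weights. These arcs raise the genus of the cover by at most two, and the values of the paths are unchanged.

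The converse of theorem 1 is obtained by stopping the recursion early. Neither direction uses any hypothesis or any restriction on the algorithms.

**Theorem 6.** *Let $2\le g\le m$. An instance with $m$ arcs and genus $g$ reduces, in $O(m\log^2m)$ operations, to $O((m/g)\log m)$ unrestricted instances with $O(g\log g)$ arcs each.*

*Proof.* Stop each call with $|I|+|J|\le g$. Each level has $O(m/g)$ calls which are not stopped, and together they cost $O(m\log m)$ operations. So $O((m/g)\log m)$ calls are stopped.

For each of these, output $H(\Pi)$ with weights $(m+1,m+1)$, together with the arcs $(e^-,e^+)$ of the open arcs with weights $(p(e),q(e))$. For $i\in I$, the number $f(i)$ is the greatest $j\in J\setminus\{0\}$ such that this instance has an efficient pair at least $(i,j)$, or $0$ if there is none. ∎

The same recursion applies when the arcs change with time in a way known in advance.

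**Theorem 7.** *Let a map be given, all of whose arcs are initially off, with a sequence of $M$ requests known in advance. A request switches an arc on or off, or asks whether one vertex reaches another. Suppose that at all times the arcs which are on form a map of genus at most $g$. Then, after reading the map, all questions are answered in $O(M(g+\log M)\log M)$ operations.*

*Proof.* Remove the arcs and vertices which no request involves. Build $G_0$ with two pendant terminals for each question, and halve the sequence recursively.

For an interval $I$ of requests, call an arc open if it is switched in $I$, and fixed if it is on and not switched in $I$. By theorem 3, derive from the diagram of the parent interval one of size $O(|I|+g)$. It emulates $G_0$ with the fixed arcs joined, on the terminals of the open arcs and of the questions of $I$.

When $I$ is a single question, search in $H(\Pi)$. The count of operations is that of theorem 5. ∎

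## 7. CONCLUSIONS

For the MAXMIN-MAXMIN problem, the effect of the restrictions mentioned in [9] can now be stated precisely. A bound on the degrees changes nothing. A given embedding of genus $g$ divides the problem, up to logarithmic factors, into $m/g$ unrestricted problems of size $g$. The complexity thus passes from nearly linear to quadratic as the genus goes from $0$ to $m$. The intermediate bound $mg$ is optimal among combinatorial algorithms if the combinatorial 4-clique hypothesis holds. The reason for the upper bound is that $k$ terminals and $g$ handles together carry only $O((k+g)\log(k+g))$ bits of information about reachability.

Several questions remain. One is to report each efficient path in time nearly proportional to its number of arcs. Another is to obtain the bound of theorem 7 when the requests are not known in advance. A third is the dependence on the genus of the MINSUM-MAXMIN problem; conditional lower bounds for the closely related partially dynamic shortest path problem in general graphs are given in [15].

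## REFERENCES

[1] Beneš, V.E., "Optimal Rearrangeable Multistage Connecting Networks", *Bell System Technical Journal*, 43, 1641-1656, 1964.

[2] Berman, O., Einav, D. and G. Handler, "The Constrained Bottleneck Problem in Networks", *Operations Research*, 38, 178-181, 1990.

[3] Diks, K. and P. Sankowski, "Dynamic Plane Transitive Closure", *Proc. ESA*, 2007.

[4] Eppstein, D., "Offline Algorithms for Dynamic Minimum Spanning Tree Problems", *Journal of Algorithms*, 17, 237-250, 1994.

[5] Eppstein, D., "Dynamic Generators of Topologically Embedded Graphs", *Proc. SODA*, 2003.

[6] Eppstein, D., Goodrich, M.T., Kim, E. and R. Tamstorf, "Motorcycle Graphs: Canonical Quad Mesh Partitioning", *Computer Graphics Forum*, 27, 2008.

[7] Erickson, J. and A. Nayyeri, "Tracing Compressed Curves in Triangulated Surfaces", *Discrete and Computational Geometry*, 49, 2013.

[8] Goranci, G., Henzinger, M. and P. Peng, "Improved Guarantees for Vertex Sparsification in Planar Graphs", arXiv:1702.01136, 2017.

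[9] Hansen, P., "Bicriterion Path Problems", in *Multiple Criteria Decision Making Theory and Application*, Berlin: Springer, 109-127, 1980.

[10] Jin, C. and Y. Xu, "Tight Dynamic Problem Lower Bounds from Generalized BMM and OMv", *Proc. STOC*, 2022; arXiv:2202.11250.

[11] Kameda, T., "On the Vector Representation of the Reachability in Planar Directed Graphs", *Information Processing Letters*, 3, 75-77, 1975.

[12] Karczmarz, A. and M. Włodarczyk, "Breaking Two Barriers for Dynamic Planar Reachability", arXiv:2610.13473, 2026.

[13] Martins, E.Q.V., "On a Special Class of Bicriterion Path Problems", *European Journal of Operational Research*, 17, 85-94, 1984.

[14] Mohar, B. and C. Thomassen, *Graphs on Surfaces*, Baltimore: Johns Hopkins University Press, 2001.

[15] Saha, B., Vassilevska Williams, V., Xu, Y. and C. Ye, "Fine-Grained Optimality of Partially Dynamic Shortest Paths and More", arXiv:2407.09651, 2024.

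[16] Subramanian, S., "A Fully Dynamic Data Structure for Reachability in Planar Digraphs", *Proc. ESA*, 1993.

[17] Thorup, M., "Compact Oracles for Reachability and Approximate Distances in Planar Digraphs", *Journal of the ACM*, 51, 993-1024, 2004.

[18] Waksman, A., "A Permutation Network", *Journal of the ACM*, 15, 159-163, 1968.

[19] "Polylogarithmic Shortest Path Decompositions for Minor-free Graphs in Near-linear Time", arXiv:2612.36862, 2026.
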